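# A Short Proof That Self-Play $Q$-Learners Collude in the Iterated Prisoner's Dilemma

Claude

*Autonomous unpublished manuscript*

## Abstract

Bertrand, Duque, Calvano and Gidel (2025) state that optimistically initialized self-play $\epsilon$-greedy $Q$-learners with step-size $\alpha$ reach a cooperative policy, lose-shift or Pavlov, in $O(1/\alpha)$ rounds with high probability. We prove this with one stopping time and one union bound. A linear potential then shows that the Pavlov policy itself is learned, with or without exploration, and no matrix has to be diagonalized. The printed statement needs a correction: how small $\epsilon$ must be depends on the initialization. We give explicit thresholds, and counterexamples showing that the corrections we make cannot be avoided.

## 1. Introduction

Pricing algorithms based on $Q$-learning (Watkins & Dayan, 1992) can learn in simulation to sustain high prices through punishment (Calvano et al., 2020). Bertrand et al. (2025) analyze this effect in a minimal model, where a $Q$-learner with one-step memory plays the prisoner's dilemma against its own copy. Their analysis follows the trajectory through three phases. It uses a six-part lemma, a five-part lemma, and the spectral decomposition of a $2\times2$ recursion. This suggests a question:

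> *Can one prove that cooperation emerges without computing the trajectory?*

Their main result, Theorem 3.3 of their paper, reads as follows.

> **(S)** Start from mutual defection, with an optimistic table whose policy is always defect. Let $\epsilon>0$ be small enough that Pavlov is a fixed point of the self-play Bellman equation. Let $\alpha\le\kappa\log(1/\epsilon)/\log(1/\delta)$, where $\kappa$ does not depend on the game, the step-size or the table. Then, with probability $1-\delta$, the policy becomes lose-shift or Pavlov within $O(1/\alpha)$ rounds.

**Contributions.**

- We give a three-paragraph proof of the conclusion of (S), using only the first of the three original conditions on the table (Theorem 3.3). It holds with any $\kappa$ if the threshold on $\epsilon$ depends on the instance and on $\delta$. It also holds with a threshold independent of $\delta$ if $\kappa$ depends on the instance.
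- We replace the three phases by one counting argument (Theorem 3.2). This gives convergence to Pavlov for $\epsilon=0$. It also gives Pavlov for $\epsilon>0$ (Corollary 3.4), which is more than (S) asserts.
- We show that (S) is false if read literally. The fixed-point condition on $\epsilon$ is insufficient, and a universal $\kappa$ is incompatible with a threshold independent of $\delta$ (Proposition 5.2). The original theorem for $\epsilon=0$ is true under one of the two forms in which its assumption has appeared, and false under the other (Proposition 5.1).

Section 2 fixes the model and Section 3 proves the theorems. Section 4 discusses earlier work. Section 5 gives the counterexamples, on which the proofs do not depend.

## 2. Setting and Background

### 2.1. Iterated Prisoner's Dilemma

In each round, two players cooperate ($\mathrm C$) or defect ($\mathrm D$). Playing $a$ against $b$ earns $r_{ab}$, where $r_{\mathrm{DC}}>r_{\mathrm{CC}}>r_{\mathrm{DD}}>r_{\mathrm{CD}}$. The state is the previous pair of actions, and the discount factor is $\gamma\in(0,1)$. Four policies occur below. Pavlov is the win-stay, lose-shift rule of Nowak & Sigmund (1993).

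| Policy | DD | CC | CD | DC |
|---|---|---|---|---|
| Always defect | D | D | D | D |
| Lose-shift | C | D | D | D |
| Grim trigger | D | C | D | D |
| Pavlov | C | C | D | D |

### 2.2. Self-Play $Q$-Learning

Fix $\alpha\in(0,1]$ and $\epsilon\in[0,1/2)$. Round $t=0,1,\dots$ starts with a state $s_t=ab$ and a shared table $Q^t$. Player 1 reads row $ab$ and player 2 reads row $ba$. The *greedy* action of a row is the one with the larger entry, with ties broken by a fixed common rule. The *policy at time $t$* consists of the four greedy actions of $Q^t$.

Each player takes the non-greedy action with probability $\epsilon$, independently of the other player and of the past. The resulting actions form $s_{t+1}=a_t^1a_t^2$, and one entry is updated:

$$Q^{t+1}_{s_t,a^1_t}=(1-\alpha)\,Q^t_{s_t,a^1_t}+\alpha\Big(r_{s_{t+1}}+\gamma\max_a Q^t_{s_{t+1},a}\Big).\tag{1}$$

We call the expression in large parentheses the *target*.

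### 2.3. Clean and Noisy Rounds

Let $\Delta$ be the length of the smallest interval containing the entries of $Q^0$ and the four numbers $r_{ab}/(1-\gamma)$. A target $r+\gamma q$ is a convex combination of $r/(1-\gamma)$ and $q$, so all entries and targets stay in this interval. Hence **a round changes one entry, by at most $\alpha\Delta$**.

A round is *exploratory* if some player takes a non-greedy action. It is *noisy* if it or the preceding round is exploratory, and *clean* otherwise. Among the first $t$ rounds, there are at most twice as many noisy rounds as exploratory ones.

## 3. $Q$-Learning Dynamics in the Iterated Prisoner's Dilemma

As in Bertrand et al. (2025), we take $s_0=\mathrm{DD}$ and start from always defect: $Q^0_{s,\mathrm D}>Q^0_{s,\mathrm C}$ for all $s$. We abbreviate

$$x=Q_{\mathrm{DD},\mathrm D},\qquad y=Q_{\mathrm{DD},\mathrm C},\qquad u=Q_{\mathrm{CC},\mathrm D},\qquad v=Q_{\mathrm{CC},\mathrm C},$$

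and write $x_0,y_0,u_0,v_0$ for the initial values.

**Assumption 3.1** (Initialization).

- *i)* $(1-\gamma)\,y_0>r_{\mathrm{DD}}$.
- *ii)* $r_{\mathrm{CC}}+\gamma v_0>\max(y_0,v_0)$.
- *iii)* $(1-\gamma^2)\,v_0>r_{\mathrm{DD}}+\gamma r_{\mathrm{CC}}$.

The *slack* of a condition is its left side minus its right side. Let $m_1$ be the minimum of the four gaps $Q^0_{s,\mathrm D}-Q^0_{s,\mathrm C}$ and the slack of *i)*. Let $m_2$ be the minimum of $m_1$ and the slacks of *ii)* and *iii)*. Put $\rho_1=m_1/\Delta$ and $\rho_2=m_2/\Delta$. Both are at most $1$.

**Relation to the original assumption.** The assumption of Bertrand et al. appears in two forms in different versions of their paper. Both contain *i)* and $v_0<r_{\mathrm{CC}}/(1-\gamma)$. The remaining condition is one of

$$\text{(F1)}\quad u_0>\frac{y_0-r_{\mathrm{CC}}}{\gamma},\qquad\qquad\text{(F2)}\quad y_0<\frac{r_{\mathrm{DD}}+\gamma r_{\mathrm{CC}}}{1-\gamma^2}<v_0\ \text{ and }\ x_0<v_0 .$$

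Theorem 3.3 uses only *i)*, so it covers both forms. The form with (F2) implies all of Assumption 3.1, since it gives *iii)* and $y_0<v_0<r_{\mathrm{CC}}+\gamma v_0$. The form with (F1) does not guarantee Pavlov (Proposition 5.1).

The proof of the main theorem in Section 3.2 is independent of Section 3.1.

### 3.1. Fully Greedy and Nearly Greedy Play

**Theorem 3.2.** *Suppose Assumption 3.1 holds, and let $t\ge 23/(\rho_2\alpha)$. If at most $\rho_2^2/(32\alpha)$ of the first $t$ rounds are exploratory, then the policy at time $t$ is Pavlov. In particular, for $\epsilon=0$ the policy is Pavlov at every time $t\ge23/(\rho_2\alpha)$.*

Greedy play never raises the smaller entry of a row, so a $\mathrm C$-entry that has risen must be the larger one. It therefore suffices to show that $\mathrm C$ is played often at $\mathrm{DD}$ and at $\mathrm{CC}$.

*Proof.* Write $m=m_2$ and $\rho=\rho_2$, and consider only the first $t$ rounds. Let $J$ be the number of noisy ones. Together they move the table by at most $\eta=\alpha\Delta J$, and

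$$\alpha J\le\rho^2/16,\qquad \eta\le\rho m/16 .$$

**Step 1: clean rounds are symmetric.** As long as rows $\mathrm{CD}$ and $\mathrm{DC}$ have been updated only in noisy rounds, $\mathrm D$ is strictly greedy in both, because $\eta<m$. While this holds, every non-exploratory round ends in $\mathrm{CC}$ or $\mathrm{DD}$, so the next round does not update those two rows.

By induction, $\mathrm D$ is strictly greedy at $\mathrm{CD}$ and $\mathrm{DC}$ up to time $t$. Moreover, each clean round has a *type* $(s,a)$: it starts in $s\in\{\mathrm{CC},\mathrm{DD}\}$, and both players take the greedy action $a$.

**Step 2: the $\mathrm C$-entries rise and the row minima do not.** Let $s\in\{\mathrm{CC},\mathrm{DD}\}$. A clean round leaves a smallest entry of each row untouched, so at all times

$$\min_a Q_{s,a}\le Q^0_{s,\mathrm C}+\eta.\tag{2}$$

After $n$ rounds of type $(s,\mathrm C)$ and $j$ noisy rounds, we claim that

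$$Q_{s,\mathrm C}\ge Q^0_{s,\mathrm C}+\tfrac m2\big(1-(1-\alpha)^n\big)-\alpha\Delta j.\tag{3}$$

We argue by induction on time, for both states together. A noisy round costs at most $\alpha\Delta$. In a round of type $(s,\mathrm C)$, the induction hypothesis gives $v\ge v_0-\eta$. By *ii)*, the target is then at least $r_{\mathrm{CC}}+\gamma(v_0-\eta)\ge Q^0_{s,\mathrm C}+m/2$, and (1) gives (3) for $n+1$. Other rounds do not change $Q_{s,\mathrm C}$.

In a round of type $(s,\mathrm C)$, the row minimum is $Q_{s,\mathrm D}$, which by (2) is strictly below the target. Therefore

$$\text{a round of type }(s,\mathrm C)\text{ leaves }\mathrm C\text{ strictly greedy at }s.\tag{4}$$

**Step 3: a potential.** Define

$$\Phi=x+u+\gamma(1-\alpha)\,y .$$

Rounds of type $(\mathrm{CC},\mathrm C)$ leave $\Phi$ unchanged. Call a round of type $(\mathrm{DD},\mathrm D)$ a *loop*. Call two consecutive rounds of types $(\mathrm{DD},\mathrm C)$ and $(\mathrm{CC},\mathrm D)$, in this order, a *cycle*.

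In a loop, $x\ge y\ge y_0-\eta$. By *i)*, $\Phi$ changes by $\alpha\big(r_{\mathrm{DD}}-(1-\gamma)x\big)\le-\alpha m/2$.

In a cycle, let $y'$ and $u'$ be the new values. By (4) we have $y'>x$, so (1) reads

$$(1-\alpha)(y'-y)=\alpha(r_{\mathrm{CC}}+\gamma u-y'),\qquad u'-u=\alpha(r_{\mathrm{DD}}+\gamma y'-u).$$

Add $\gamma$ times the first identity to the second. Then $y'$ cancels on the right, and $\Phi$ changes by

$$\alpha\big(r_{\mathrm{DD}}+\gamma r_{\mathrm{CC}}-(1-\gamma^2)u\big)\le-\alpha m/2,$$

where we used $u\ge v\ge v_0-\eta$ and *iii)*.

**Step 4: counting.** By (4), a round of type $(\mathrm{CC},\mathrm D)$ outside a cycle must directly follow a noisy round, so there are at most $J$ of them. Also by (4), a round of type $(\mathrm{DD},\mathrm C)$ outside a cycle is followed only by rounds of type $(\mathrm{CC},\mathrm C)$ until the next noisy round or time $t$. So there are at most $J+1$ of those. With the noisy rounds, this makes at most $3J+1\le2/\alpha$ exceptional rounds, which raise $\Phi$ by at most $2\Delta$ in total.

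Since $\Phi$ stays in an interval of length $3\Delta$, the number of loops and cycles is at most $5\Delta/(\alpha m/2)=10/(\rho\alpha)$. Let $n_s$ be the total number of rounds of type $(s,\mathrm C)$. Then

$$n_{\mathrm{CC}}\ge t-\frac{20}{\rho\alpha}-\frac2\alpha\ge\frac1\alpha .$$

Before the first round of type $(\mathrm{CC},\mathrm C)$, the gap $u_0-v_0\ge m$ must have closed. Until then, only noisy rounds and the at most $n_{\mathrm{DD}}+J$ rounds of type $(\mathrm{CC},\mathrm D)$ affect this gap. Hence $m\le\alpha\Delta(n_{\mathrm{DD}}+2J)$, which gives $\alpha n_{\mathrm{DD}}\ge\rho/2$.

For both states we now have $1-(1-\alpha)^{n_s}\ge1-e^{-\rho/2}\ge\rho/3$. By (3) and (2),

$$Q^t_{s,\mathrm C}\ge Q^0_{s,\mathrm C}+\rho m/6-\eta>Q^0_{s,\mathrm C}+\eta\ge\min_aQ^t_{s,a}.$$

So $\mathrm C$ is strictly greedy at $\mathrm{CC}$ and $\mathrm{DD}$. By Step 1, the policy is Pavlov. ∎

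### 3.2. $\epsilon$-Greedy $Q$-Learning

**Theorem 3.3** (Main theorem). *Suppose Assumption 3.1 i) holds, and set*

$$T=\lceil4/(\rho_1\alpha)\rceil,\qquad c=\rho_1/4,\qquad M=110/\rho_1^2 .$$

*With probability at least $1-(M\epsilon)^{\lfloor c/\alpha\rfloor+1}$, the policy is lose-shift at some time $t\le T$. For $\delta\in(0,1)$, this probability is at least $1-\delta$ in each of the following cases:*

- *(a) $0<\epsilon\le M^{-2}$ and $\alpha\le\dfrac c2\cdot\dfrac{\log(1/\epsilon)}{\log(1/\delta)}$;*
- *(b) $\epsilon\le\delta/M$, and $\alpha\in(0,1]$ is arbitrary.*

*Proof.* Write $m=m_1$, $\rho=\rho_1$ and $k=\lfloor c/\alpha\rfloor+1$. Rounds are exploratory independently, each with probability at most $2\epsilon$. Since $T/k\le20/\rho^2$, the probability that at least $k$ of the first $T$ rounds are exploratory is at most

$$\binom Tk(2\epsilon)^k\le\Big(\frac{2eT\epsilon}{k}\Big)^k\le(M\epsilon)^k.\tag{5}$$

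In case (a) this is at most $\epsilon^{c/(2\alpha)}\le\delta$, and in case (b) it is at most $M\epsilon\le\delta$. Outside this event, the first $T$ rounds include $J\le\rho/(2\alpha)$ noisy ones, which move the table by at most $\alpha\Delta J\le m/2$ in total.

Let $\tau$ be the first time at which the policy is not always defect, or $T$ if that is smaller. Every clean round before $\tau$ goes from $\mathrm{DD}$ to $\mathrm{DD}$ and updates only $x$. So up to time $\tau$, the other seven entries move by at most $m/2$ in total. In particular, $\mathrm D$ is still strictly greedy at $\mathrm{CC}$, $\mathrm{CD}$ and $\mathrm{DC}$ at time $\tau$. If $\tau<T$, the policy at time $\tau$ is therefore lose-shift.

Before $\tau$ we have $x\ge y\ge y_0-m/2$. By *i)*, each clean round then lowers $x$ by $\alpha\big((1-\gamma)x-r_{\mathrm{DD}}\big)\ge\alpha m/2$. The noisy rounds raise $x$ by at most $m/2$, and its net fall is at most $\Delta$. Thus $(\tau-J)\,\alpha m/2\le\Delta+m/2$, which gives $\tau\le3.5/(\rho\alpha)<T$. ∎

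**Corollary 3.4.** *Suppose all of Assumption 3.1 holds, and set*

$$T=\lceil23/(\rho_2\alpha)\rceil,\qquad c=\rho_2^2/32,\qquad M=4200/\rho_2^3 .$$

*Then the probability bounds of Theorem 3.3 hold for the event that the policy at time $T$ is Pavlov.*

*Proof.* Now $T/k\le768/\rho_2^3$, so (5) holds with the new constants. Outside the event bounded there, Theorem 3.2 applies. ∎

## 4. Related Work

**The original proof.** The model, the statements, and the route from always defect through lose-shift to Pavlov are due to Bertrand et al. (2025). We know of no proof of these statements other than theirs. We keep two of their ideas: conditioning on a small number of exploratory rounds, and charging each one $O(\alpha)$.

Our proof of Theorem 3.3 streamlines their first phase. Stopping at the first change of policy and using a fixed decrement removes the perturbed geometric recursion and the logarithmic condition on $T$. Their tail bound $2^T(2\epsilon)^{k+1}$ needs $\epsilon$ to be exponentially small in $T/k$, whereas (5) needs only $\epsilon=O(k/T)$. The proof of Theorem 3.2 takes a different route from theirs. The potential $\Phi$ replaces the spectral analysis, and inequality (2) removes the need to track the changes of policy.

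**$Q$-learning with and without memory.** Banchio & Mantegazza (2022) and Xu & Zhao (2024) study memoryless learners. With one-step memory, Usui & Ueda (2021) classify the symmetric fixed points, and Meylahn & Schäfer (2026) relate cooperation to the stability of equilibria. Liu, Xu & Zhao (2026) consider two separate finite-precision tables and give conditions for cooperation to have positive stationary frequency as exploration vanishes. They treat the lose-shift cycle through powers of a $2\times2$ matrix. The monotonicity of the row minimum behind (2) already appears in the proof of their Lemma 2, where it restricts closed paths.

**Single-agent techniques.** Clean rounds are steps of a single-agent decision process on symmetric action pairs. Bharadwaj et al. (2026) build a learning algorithm on that process. Bounding the running time of greedy $Q$-learning by the total movement of its values is a classical idea (Koenig & Simmons, 1993), as is optimistic initialization (Even-Dar & Mansour, 2001).

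## 5. Counterexamples

**Setup.** We use the game from the experiments of Bertrand et al. (2025):

$$r_{\mathrm{DC}}=3.8,\quad r_{\mathrm{CC}}=3.6,\quad r_{\mathrm{DD}}=2,\quad r_{\mathrm{CD}}=1.8,\quad\gamma=0.6 .$$

Here condition *i)* reads $y_0>5$, condition *iii)* reads $v_0>6.5$, and $r_{\mathrm{CC}}/(1-\gamma)=9$.

**Proposition 5.1** (No exploration). *For $\epsilon=0$, the original assumption in the form (F1) does not imply convergence to Pavlov. Neither ii) nor iii) can be dropped from Theorem 3.2.*

*Proof.* Rows $\mathrm{CD}$ and $\mathrm{DC}$ are never visited. Both tables below satisfy the original assumption in the form (F1).

The table $(x_0,y_0,u_0,v_0)=(7,6,7,5)$ violates only *iii)*. While $y\ge6$, $u\ge5.6$ and $v=5$, the target of $y$ is at least $6.96$, the target of $u$ is at least $5.6$, and $v$ is not updated. These bounds therefore hold forever, for every $\alpha$, and $\mathrm C$ is never greedy at $\mathrm{CC}$.

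The table $(9.9,\,8,\,7.5,\,7)$ violates only *ii)*. With $\alpha=1$, the first four rounds set $x=7.94$, $y=8.1$, $u=6.86$ and $y=7.8$. Play then stays at $\mathrm{CC}$, and the policy is grim trigger forever. ∎

For $0<\mu\le0.01$, consider the following initial table. It satisfies Assumption 3.1 and both forms of the original assumption.

| | DD | CC | CD | DC |
|---|---|---|---|---|
| C | $5+\mu$ | $7$ | $4.9$ | $4.9$ |
| D | $5.04$ | $8$ | $5.04$ | $5.04$ |

Let $F_K$ be the event that $\mathrm D$ is greedy at $\mathrm{DD}$ at all times $t\le K/\alpha$. On $F_K$, neither lose-shift nor Pavlov is reached by time $K/\alpha$.

**Proposition 5.2** (Exploration). *In this game, Pavlov is a fixed point of the self-play Bellman equation for every $\epsilon\le0.01$. Nevertheless:*

- *(a) If $\mu=\epsilon=0.01$, then for every $K>0$, $\mathbb P(F_K)\to1$ as $\alpha\to0$.*
- *(b) For every $\kappa>0$ there is a $\mu$ such that, for all $\epsilon\in(0,0.01]$ and $K>0$, we have $\mathbb P(F_K)>\epsilon^{\kappa/\alpha}$ for all sufficiently small $\alpha$.*

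The proof is in Appendix A. Part (a) shows that the fixed-point condition in (S) is insufficient, whatever the value of $\kappa$. In part (b), the choice $\delta=\epsilon^{\kappa/\alpha}$ meets the step-size condition of (S). So no universal $\kappa$ works unless the threshold on $\epsilon$ depends on $\delta$.

## 6. Conclusion and Limitations

The passage from defection to cooperation follows from counting. A bounded $Q$-value can fall by a fixed multiple of $\alpha$ only $O(1/\alpha)$ times, which gives lose-shift. The same reasoning applied to $\Phi$ gives Pavlov.

We have not proved (S) word for word, since it is false in that form. Theorem 3.3 keeps its conclusion, its running time and the form of its step-size condition, and corrects what the constants depend on. Those constants are not optimized, and our thresholds on $\epsilon$ are far below the values used in simulations. For $\epsilon>0$, the results concern a horizon of order $1/\alpha$ and not the stationary regime. Like the original analysis, they rely on self-play.

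## Appendix A. Proof of Proposition 5.2

All entries and targets lie in $[4.5,9.5]$. We use the Azuma–Hoeffding inequality (Azuma, 1967): martingale differences $X_i$ with $|X_i|\le b_i$ satisfy

$$\mathbb P\Big(\Big|\sum_{i\le n}X_i\Big|\ge\zeta\Big)\le2\exp\Big(-\frac{\zeta^2}{2\sum_{i\le n}b_i^2}\Big).$$

**Lemma A.1.** *Fix $\epsilon\in(0,0.01]$, $\theta\in[5,\,5+4.5\epsilon)$ and $\zeta,K>0$. Start from any state and any table with entries in $[4.5,9.5]$ such that*

$$Q_{s,\mathrm C}\le\theta-\zeta,\qquad\theta+\zeta\le Q_{s,\mathrm D}\le5.1-\zeta\qquad\text{for all }s\ne\mathrm{CC}.\tag{6}$$

*Then $\mathbb P(F_K)\to1$ as $\alpha\to0$, uniformly over these starting points.*

*Proof.* Call a table *trapped* if $Q_{s,\mathrm C}<\theta<Q_{s,\mathrm D}<5.1$ for all $s\neq\mathrm{CC}$. With a trapped table and a state other than $\mathrm{CC}$, player 2 defects with probability $1-\epsilon$. Condition on the past and on player 1's action.

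- If that action is $\mathrm D$, the mean target lies in $[2+1.8\epsilon+0.6\theta,\ 5.078]\subset(\theta,5.1)$.
- If it is $\mathrm C$, the mean target is at most $4.86(1-\epsilon)+9.3\epsilon<4.91$.

After decreasing $\zeta$ in terms of $\epsilon$ and $\theta$ only, these mean targets obey the bounds (6) as well.

Fix one of the six entries in (6). Let $\xi_i$ be the target minus its conditional mean at the $i$-th update of this entry, with $\xi_i=0$ if there is no such update. The $\xi_i$ are martingale differences bounded by $5$. After $n$ updates, the entry is a convex combination of its starting value and its mean targets, plus

$$Z_n=\sum_{i\le n}\alpha(1-\alpha)^{n-i}\xi_i .$$

If $|Z_n|<\zeta$ for all six entries and all $n\le K/\alpha$, then by induction the table stays trapped up to time $K/\alpha$. The squared weights in $Z_n$ sum to at most $\alpha$. So this condition fails with probability at most $(12K/\alpha)\,e^{-\zeta^2/(50\alpha)}$, which tends to $0$. ∎

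*Proof of Proposition 5.2.* **Fixed point.** Against an $\epsilon$-greedy Pavlov opponent, the Pavlov action leads from every state to $\{\mathrm{CC},\mathrm{DD}\}$ with probability $1-\epsilon$. The value of following Pavlov from these two states therefore exceeds its value from the other two by the difference in expected immediate rewards, $d=1.6-3.6\epsilon$. A one-step deviation gains at most $0.2$ immediately and loses $0.6(1-2\epsilon)d>0.9$ afterwards. Hence Pavlov is strictly greedy for its own $Q$-values, which is the fixed-point property.

**(a)** Apply Lemma A.1 with $\theta=5.02$ and $\zeta=0.01$.

**(b)** Take $\mu=\min(0.01,\kappa/100)$ and $n=\lceil20\mu/\alpha\rceil$. With probability at least $\epsilon^{4n}$, the first $2n$ action pairs are $\mathrm{CD},\mathrm{DD},\mathrm{CD},\mathrm{DD},\dots$ These rounds update only $y$ and $Q_{\mathrm{CD},\mathrm D}$.

Along this sequence, the target of $Q_{\mathrm{CD},\mathrm D}$ is $5.024$, so that entry stays in $[5.024,5.04]$. The target of $y$ is then at most $4.824$. Each update thus lowers $y$ by at least $0.1\alpha$ until $y\le5-\mu$, and this inequality then persists. So $\mathrm D$ stays greedy at $\mathrm{DD}$, and after $2n$ rounds (6) holds with $\theta=5$ and $\zeta=\mu$.

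By the Markov property and Lemma A.1, for all sufficiently small $\alpha$,

$$\mathbb P(F_K)\ge\tfrac12\,\epsilon^{4n}\ge\tfrac12\,\epsilon^{4+0.8\kappa/\alpha}>\epsilon^{\kappa/\alpha}.\qquad∎$$
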